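\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{abstract}
We study how many sampled transitions are needed to construct a complete (approximately bisimilar) symbolic model, of precision $\epsilon\le 1/4$, for an unknown discrete-time system that contracts at rate $1-s\ge 1/2$ in a metric that is \emph{also unknown}. Data are noise-free, sample locations are fixed in advance in a ball around the state set, and the guarantee must hold for every system in the class. Constants depend on the dimension $n\ge2$ and on a bound $\kappa\ge\max\{2,\sqrt n\}$ on the distortion of the metric. Sampling the standard grid takes order $(s\epsilon)^{-n}$ transitions per input. For an unknown quadratic norm, we prove that the optimal order is $\epsilon^{-n}s^{-(n-1)/2}$, and we attain it by convex programming. For an arbitrary unknown norm, it is $\epsilon^{-n}s^{-(n-1)}$ up to powers of $\ln(1/s)$. Up to such powers, the same two rates hold for unknown Riemannian and Finsler metrics whose relative variation over distance $2\kappa\epsilon$ is at most $s/8$. In all these cases, knowing the metric saves at most logarithmic factors in the worst case. Without the restriction on variation, and for $\epsilon\le c\ln^{-3}(1/s)$, the optimal order rises to $(s\epsilon)^{-n}$ up to logarithms, although order $\epsilon^{-n}s^{-(n-1)}$ would suffice if the metric were known.
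\end{abstract}

\title[Symbolic Abstractions with an Unknown Contraction Metric]{Sample Complexity of Complete Symbolic Abstractions with an Unknown Contraction Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

{\bf Motivations.} A complete abstraction is a finite system that tracks a continuous one within a precision $\epsilon$, under every input sequence and for all time. Up to this precision, a synthesis problem is solvable on one system exactly when it is solvable on the other~\cite{Tab09}. The classical constructions need a model and an incremental Lyapunov function~\cite{PGT08,GPT10}.

Lavaei and Frazzoli~\cite{LF23} proposed to obtain both the abstraction and its bisimulation function from data, with the aim of avoiding system identification. Their setting has two unknowns: the dynamics, and the geometry in which trajectories approach each other. This raises two questions. Can a complete abstraction be built from fewer data than identification needs? And how many data does the second unknown cost?

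{\bf State of the Art.} Consider a system in dimension $n$ that contracts at rate $1-s$. A uniform one-step error $\eta$ can accumulate to order $\eta/s$. The identification route therefore asks for one-step accuracy of order $s\epsilon$, which for Lipschitz dynamics takes order $(s\epsilon)^{-n}$ samples per input. The construction of~\cite{LF23} queries the system at every abstract state, and the standard grid also has order $(s\epsilon)^{-n}$ states. Both routes are thus expensive for slowly contracting systems.

Other data-driven constructions use sampled growth bounds~\cite{KMS22}, probably approximately correct guarantees~\cite{DSA21,CPM24}, or monotonicity~\cite{SMM26}; see the survey~\cite{SAG26}. Lower bounds are available for the size of abstractions~\cite{DG25} and for sampling-based reachability~\cite{LTS26}. We know of no matching upper and lower bounds for complete abstractions when the contraction metric is unknown.

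{\bf Original Contributions.} We answer both questions for noise-free data, sample locations fixed in advance, and guarantees that cover every system of a given class. Table~\ref{Tab} lists the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Unknown contraction metric & Samples per input & Theorems\\
\midrule
quadratic norm & $\epsilon^{-n}s^{-(n-1)/2}$ & \ref{Thm:quad}, \ref{Thm:low}\\
slowly varying Riemannian metric & $\epsilon^{-n}s^{-(n-1)/2}$ & \ref{Thm:main}, \ref{Thm:low}\\
any norm, or slowly varying Finsler metric & $\epsilon^{-n}s^{-(n-1)}$ & \ref{Thm:main}, \ref{Thm:low}\\
Riemannian or Finsler, unrestricted variation & $\epsilon^{-n}s^{-n}$ & \ref{Thm:rough}\\
\bottomrule
\end{tabular}\smallskip
\caption{Optimal orders for fixed $n\ge2$ and distortion bound $\kappa\ge\max\{2,\sqrt n\}$, with $s\le1/2$ and $\epsilon\le1/4$. The first row is sharp up to constants, the others up to powers of $\ln(1/s)$. ``Slowly varying'' means relative variation at most $s/8$ over distance $2\kappa\epsilon$. The last row assumes $\epsilon\le c\ln^{-3}(1/s)$.}
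\label{Tab}
\end{table}

In the first three rows, the lower bound already holds for one known norm. So in the worst case the second unknown costs at most logarithmic factors, and a power of $1/s$ is saved over identification. In the last row that saving disappears, and we show that ignorance of the metric is the cause.

The difficulty is that the data need not determine the metric. A fitted model and the true system may contract in different metrics, and switching between the two at every step can destroy the contraction. We compare the systems in a third metric, whose unit ball is the Minkowski sum of their two unit balls. To do so we join their states by a staircase of sample points, and use the two systems on alternate legs. For quadratic norms, a polynomial argument replaces the staircase and removes the logarithms.

Our prior knowledge differs from that of~\cite{LF23}. There, a bisimulation function is to be certified from Lipschitz bounds. Here, the existence of a contraction metric is assumed and is not certified. The dependence on $n$ remains exponential, as the lower bounds show it must. All proofs are in the Appendix.

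{\bf Relevant Works.} Fitting a Lipschitz model to data, and bounding the ambiguity by cones, are standard in set-membership identification~\cite{MN04}. Requiring one conclusion for all systems consistent with the data is the viewpoint of data informativity~\cite{vW20}. A separation between Lyapunov-based control and uniform identification, for a probabilistic finite-horizon criterion, appears in~\cite{KM26}.

Several of our tools come from other areas. Sums of unit balls and infimal convolutions of norms are basic in interpolation theory~\cite{BL76}. The polynomial argument is a simple case of positive quadrature on scattered nodes~\cite{MNW01}. Reaching a target accurately with logarithmically many random choices is familiar from random subset sums~\cite{Lue98}. The exponent $(n-1)/2$ also occurs for Euclidean Steiner spanners~\cite{LS19}, because a small sideways detour has a second-order cost.

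\section{Discrete-Time Deterministic Control Systems}

\subsection{Notation and Preliminaries}
We write $|x|$ for the Euclidean norm, $B(x,R)$ for the closed Euclidean ball, and $\|x\|_P=(x^\top Px)^{1/2}$. An $h$-net of a set is a subset within distance $h$ of each of its points. Throughout,
\[
n\ge2,\quad \kappa\ge\max\{2,\sqrt n\},\quad 0<s\le\tfrac12,\quad 0<\epsilon\le\tfrac14,
\]
and we put $\gamma=1-s$, $r=\epsilon/2$ and $\Lambda=\ln(1/s)$. The letters $c,C$ denote positive constants that depend only on $n$ and $\kappa$ and may change from line to line.

We use two standard facts. The first is the mean value inequality: a map $F$ from a convex subset of a normed space to a normed space is $L$-Lipschitz if $\limsup_{y\to x}\|F(y)-F(x)\|/\|y-x\|\le L$ at every $x$. The second is Kirszbraun's theorem~\cite{Kir34}: an $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space.

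\subsection{Contracting Control Systems}
The state set is $X=B(0,1)\subset\R^n$, and the input set $U$ has $m$ elements. A system $\Upsilon=(X,U,f)$ evolves by
\[
x(k+1)=f(x(k),\nu(k)),
\]
where $f:\R^n\times U\to\R^n$ is unknown and $f(X\times U)\subseteq X$. We identify $\Upsilon$ with $f$. Experiments may be started anywhere in $2X$.

\begin{definition}\label{Def:class}
Let $p\in[1,2]$ and $\varrho\in[0,\infty]$. A \emph{$(p,\varrho)$-metric} is a family of norms $(\|\cdot\|_x)_{x\in\R^n}$, continuous in $x$, such that
\begin{align}
|v|\le\|v\|_x&\le\kappa|v|,\label{EQ:dist}\\
\|v+\zeta\|_x+\|v-\zeta\|_x&\le2+2\kappa\|\zeta\|_x^p&&\text{if }\|v\|_x=1,\label{EQ:smooth}\\
\|v\|_{x'}&\le(1+s/8)\|v\|_x&&\text{if }|x-x'|\le\varrho.\label{EQ:slow}
\end{align}
The class $\F_{p,\varrho}$ consists of the systems for which some $(p,\varrho)$-metric satisfies
\begin{equation}\label{EQ:contr}
\limsup_{y\to x}\frac{\|f(y,\nu)-f(x,\nu)\|_{f(x,\nu)}}{\|y-x\|_x}\le\gamma\qquad\text{for all }x\in\R^n,\ \nu\in U.
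\end{equation}
The class $\F_{\rm quad}$ consists of the systems that satisfy~\eqref{EQ:contr} for some constant norm $\|\cdot\|_P$ with $I\preceq P\preceq\kappa^2I$.
\end{definition}

Condition~\eqref{EQ:contr} is differential contraction~\cite{FS14}, written for maps that need not be differentiable. Condition~\eqref{EQ:smooth} holds with $p=1$ for every norm, and with $p=2$ for every quadratic norm. Constant norms satisfy~\eqref{EQ:slow} with $\varrho=\infty$, while $\varrho=0$ imposes no restriction.

Let $\F_{\rm inc}$ be the class of incrementally exponentially stable systems, for which any two trajectories in $\R^n$ under a common input sequence satisfy
\begin{equation}\label{EQ:inc}
|x(k)-x'(k)|\le\kappa\gamma^k|x(0)-x'(0)|.
\end{equation}
We have $\F_{\rm quad}\subseteq\F_{2,\varrho}$. Iterating~\eqref{EQ:contr} and applying the mean value inequality gives $\F_{p,\varrho}\subseteq\F_{\rm inc}$. In particular, all these systems are $\kappa$-Lipschitz in the Euclidean norm.

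\subsection{Symbolic Models}
A symbolic model is a triple $\hat\Upsilon=(\hat X,U,\hat f)$ with $\hat X\subset\R^n$ finite and $\hat f:\hat X\times U\to\hat X$. Put $\delta=s\epsilon/(4\kappa)$, and let $\Q$ round to a nearest point of the lattice $(2\delta/\sqrt n)\Z^n$, so that $|\Q(x)-x|\le\delta$.

Given $g:\R^n\times U\to\R^n$, define $\hat\Upsilon[g]$ by taking $\hat f=\Q\circ g$ and letting $\hat X$ be the set of lattice points reachable from $\Q(X)$. This set will be finite in all our constructions.

\section{Complete Abstractions and Bisimulation Functions}

\begin{definition}\label{Def:abs}
A symbolic model $\hat\Upsilon$ is an \emph{$\epsilon$-complete abstraction} of $f$ if there is a relation $\mathscr R\subseteq X\times\hat X$, projecting onto both $X$ and $\hat X$, such that every $(x,\hat x)\in\mathscr R$ satisfies
\[
|x-\hat x|\le\epsilon\quad\text{and}\quad(f(x,\nu),\hat f(\hat x,\nu))\in\mathscr R\quad\text{for all }\nu\in U.
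\]
\end{definition}

This is approximate bisimulation with the same input on both sides. As in~\cite{LF23}, we obtain $\mathscr R$ as a sublevel set of a bisimulation function. A local form of the usual conditions is enough.

\begin{lemma}\label{Lem:round}
Let $\V:X\times\R^n\to[0,\infty)$ be $\kappa$-Lipschitz in its second argument, with $\V(x,x)=0$ and $\V(x,y)\ge|x-y|/2$. Suppose that, for all $\nu\in U$,
\begin{equation}\label{EQ:step}
\V(x,y)\le r\quad\Longrightarrow\quad\V(f(x,\nu),g(y,\nu))\le(1-s/2)r.
\end{equation}
Then $\hat\Upsilon[g]$ is an $\epsilon$-complete abstraction of $f$, and each $x\in X$ is related to $\Q(x)$.
\end{lemma}

Our functions $\V$ will depend on the unknown metric. They are not needed to refine a controller: one runs $\hat\Upsilon[g]$ from $\Q(x(0))$ and applies its inputs to the plant. The next lemma is the basis of the lower bounds.

\begin{lemma}\label{Lem:sep}
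Suppose that one symbolic model is an $\epsilon$-complete abstraction of both $f$ and $g$, and that $g$ satisfies~\eqref{EQ:inc} with $\kappa'$ in place of $\kappa$. Then their trajectories from a common state in $X$, under a common input sequence, are within $2\epsilon(1+\kappa'\gamma^k)$ at time $k$.
\end{lemma}

A \emph{design} is a family of finite sets $D_\nu\subset2X$, $\nu\in U$. Its size is $\sum_\nu\#D_\nu$, and its data are the values $f(z,\nu)$, $z\in D_\nu$. It is \emph{sufficient} for a class $\F$ if some rule maps the data of every $f\in\F$ to an $\epsilon$-complete abstraction of $f$.

\begin{problem}
For each class $\F$ above, determine the least size $\NN(\F,\epsilon)$ of a sufficient design.
\end{problem}

\section{Data-Driven Construction for an Unknown Quadratic Norm}

For $0<w\le\ell\le1/2$, a \emph{wall} is the intersection of $2X$ with a hyperplane on which one coordinate equals a multiple of $\ell$. Let $D(\ell,w)$ be the union of smallest $w$-nets of all walls. It has three elementary properties:
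\begin{itemize}
\item[(W1)] it has at most $C\ell^{-1}w^{1-n}$ points;
\item[(W2)] it is within $\ell/2+w$ of every point of $\frac32X$;
\item[(W3)] it comes within $w$ of every continuous curve in $2X$ whose endpoints are at least $\sqrt n\,\ell$ apart.
\end{itemize}
For (W3), some coordinate changes by at least $\ell$, so the curve meets a wall.

Fix a positive integer $M=M(n)$ such that every real polynomial $\pi$ of degree at most $n$ satisfies
\begin{equation}\label{EQ:markov}
\int_1^2|\pi'|\le\frac M2\int_1^2|\pi|.
\end{equation}
It exists because these polynomials form a finite-dimensional space.

\begin{algorithm}[h]
\caption{Complete abstraction under an unknown quadratic norm}\label{Alg}
\begin{algorithmic}[1]
\STATE Put $\ell=r/(18\kappa^5M\sqrt n)$ and $w=\sqrt s\,\ell$. Sample every input on $D=D(\ell,w)$.
\STATE Find any $P'$ with $I\preceq P'\preceq\kappa^2I$ and $\|f(z,\nu)-f(z',\nu)\|_{P'}^2\le\gamma^2\|z-z'\|_{P'}^2$ for all $z,z'\in D$ and $\nu\in U$.
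\STATE Whenever a value $g(y,\nu)$ is needed, take any point with $\|g(y,\nu)-f(z,\nu)\|_{P'}\le\gamma\|y-z\|_{P'}$ for all $z\in D$.
\STATE Return $\hat\Upsilon[g]$.
\end{algorithmic}
\end{algorithm}

Step 2 is a semidefinite feasibility problem, and Step 3 is a second-order cone feasibility problem.

\begin{theorem}\label{Thm:quad}
For every $f\in\F_{\rm quad}$, Steps 2 and 3 of Algorithm~\ref{Alg} are feasible, and every choice of solutions gives an $\epsilon$-complete abstraction of $f$. Consequently,
\[
\NN(\F_{\rm quad},\epsilon)\le Cm\,\epsilon^{-n}s^{-(n-1)/2}.
\]
\end{theorem}

\begin{remark}
The proof does not require $P'$ to be close to the true matrix $P$, or $f$ to contract in $\|\cdot\|_{P'}$. It constructs a third quadratic form from $P$ and $P'$.
\end{remark}

\section{Data-Driven Guarantee for General Unknown Metrics}

Fix $p\in[1,2]$. Let $G=\lceil12\kappa/s\rceil$, let $q$ be the least odd integer with $q\ge\max\{8\kappa,\log_2G\}$, and set
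\begin{equation}\label{EQ:scales}
\ell=\frac r{4\kappa q},\qquad h=\frac\ell G,\qquad w=\frac{s^{1/p}r}{48\kappa^2q}.
\end{equation}
Then $q\le C\Lambda$ and $h\le sr/(48\kappa^2q)\le w$. Call a triple of vectors $(\xi,u,u')$ \emph{admissible} if
\[
|\xi|=1,\qquad|u|,|u'|\le r,\qquad\xi\cdot u,\ \xi\cdot u'\ge r/(2\kappa).
\]
Write $u_i=u$ for odd $i$ and $u_i=u'$ for even $i$.

\begin{definition}\label{Def:woven}
A set $D$ is \emph{woven at $x$} if $\dist(x,D)\le r/(4\kappa)$ and the following holds for every admissible triple. There are $z_1,\dots,z_q\in D$ and $\theta_1,\dots,\theta_{q+1}\ge\ell/r$ with
\[
\sum_{i\ \rm odd}\theta_i=\sum_{i\ \rm even}\theta_i=1
\]
such that, with $z_0=x$ and $z_{q+1}=x+u+u'$, the errors $\zeta_i=z_i-z_{i-1}-\theta_iu_i$ satisfy
\begin{equation}\label{EQ:legs}
|\zeta_i|\le3w,\qquad|\xi\cdot\zeta_i|\le2h\qquad(1\le i\le q+1).
\end{equation}
\end{definition}

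Thus one can go from $x$ to $x+u+u'$ by legs that are nearly parallel to $u$ and $u'$ in turn, with every corner at a sample point. The definition refers to neither the dynamics nor the metric. The first lemma shows that it controls any two systems consistent with the data.

\begin{lemma}\label{Lem:compare}
Let $\epsilon\le\varrho/(2\kappa)$, and let $D$ be woven at every point of $\frac32X$. Let $f,g\in\F_{p,\varrho}$ agree on $D\times U$, and let $K_x,K'_x$ be the unit balls of their respective metrics. Then
\begin{equation}\label{EQ:V}
\V(x,y)=\min\{t\ge0:\ y-x\in t(K_x+K'_x)\}
\end{equation}
satisfies all hypotheses of Lemma~\ref{Lem:round}.
\end{lemma}

The second lemma shows that random samples are woven. The corners are not prescribed in advance, and this freedom keeps the number of samples small.

\begin{lemma}\label{Lem:random}
Let $R\ge r$, $R+3r\le R'\le4R$ and $\beta\in(0,1)$. If
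\[
N\ge C(R/r)^ns^{-(n-1)/p}\Lambda^{n+2}\ln\frac R{rs\beta},
\]
then $N$ independent uniform points of $B(0,R')$ are, with probability at least $1-\beta$, woven at every point of $B(0,R)$.
\end{lemma}

The two lemmas give our main result.

\begin{theorem}\label{Thm:main}
Let $p\in[1,2]$ and $\epsilon\le\min\{1/4,\varrho/(2\kappa)\}$. Then
\[
\NN(\F_{p,\varrho},\epsilon)\le Cm\,\epsilon^{-n}s^{-(n-1)/p}\Lambda^{n+3}.
\]
Moreover, let $\beta\in(0,1)$, and let $D$ consist of at least
\[
C\epsilon^{-n}s^{-(n-1)/p}\Lambda^{n+2}\ln\frac1{s\epsilon\beta}
\]
independent uniform points of $2X$. With probability at least $1-\beta$, for all $f,g\in\F_{p,\varrho}$ that agree on $D\times U$, the model $\hat\Upsilon[g]$ is an $\epsilon$-complete abstraction of $f$.
\end{theorem}

\begin{remark}
The rule is to fit any member $g$ of the class, in any admissible metric, and round it. Theorem~\ref{Thm:main} bounds the amount of data. For nonquadratic metrics we do not claim that $g$ can be found efficiently.
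\end{remark}

\section{Lower Bounds on the Number of Data}

The preceding rates cannot be improved beyond logarithms even if the metric is disclosed.

\begin{theorem}\label{Thm:low}
For $p\in[1,2]$, let $\F_{\ell^p}$ be the class of systems that are $\gamma$-Lipschitz in the $\ell^p$ norm for every input. Then $\F_{\ell^p}\subseteq\F_{p,\varrho}$ for all $\varrho$, $\F_{\ell^2}\subseteq\F_{\rm quad}$, and
\[
\NN(\F_{\ell^p},\epsilon)\ge cm\,\epsilon^{-n}s^{-(n-1)/p}.
\]
\end{theorem}

The next theorem shows that~\eqref{EQ:slow} cannot simply be dropped from Theorem~\ref{Thm:main}.

\begin{theorem}\label{Thm:rough}
\emph{(a)} If $\epsilon\le c\Lambda^{-3}$, then
\[
cm\,(s\epsilon)^{-n}\Lambda^{-4n}\le\NN(\F_{2,0},\epsilon)\le\NN(\F_{\rm inc},\epsilon)\le Cm\,(s\epsilon)^{-n}.
\]
The lower bound holds already for systems that contract in a $C^\infty$ Riemannian metric with $|v|\le\|v\|_x\le2|v|$.

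\emph{(b)} Fix any $(1,0)$-metric, and let $\F$ be the class of systems that satisfy~\eqref{EQ:contr} in this known metric. Then $\NN(\F,\epsilon)\le Cm\,\epsilon^{-n}s^{-(n-1)}$.
\end{theorem}

Hence, in the range of part (a), sampling the full grid is optimal up to logarithms under incremental stability alone. By part (b), ignorance of a rapidly varying metric costs a factor of at least $1/s$, again up to logarithms.

\begin{remark}
These lower bounds concern designs that work for the whole class at once, which is the guarantee that Theorems~\ref{Thm:quad} and~\ref{Thm:main} provide. We make no claim about adaptive experiments, or about random designs whose failure event may depend on the system.
\end{remark}

\section{Case Studies}

The following examples illustrate the hypotheses. We have not optimized the constants, and we do not offer the bounds as practical sample counts.

{\bf Saturated Networks.} Let $f(x,\nu)=\phi(Ax+B\nu)$, where $\phi$ acts coordinatewise by $1$-Lipschitz functions with values in $[-n^{-1/2},n^{-1/2}]$. The learner need not know this structure. If $A^\top PA\preceq\gamma^2P$ for some diagonal $P$ with $I\preceq P\preceq\kappa^2I$, then $f\in\F_{\rm quad}$ and Algorithm~\ref{Alg} applies.

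Suppose instead that $\sum_j|A_{ij}|b_j\le\gamma b_i$ for all $i$, with unknown weights $b_i\in[\sqrt n/\kappa,1]$. Then $f$ contracts in the norm $\sqrt n\max_i|v_i|/b_i$, and Theorem~\ref{Thm:main} applies with $p=1$ and $\varrho=\infty$.

{\bf State-Dependent Metrics.} Let $f$ contract in an unknown Riemannian metric that satisfies~\eqref{EQ:dist} and $\|v\|_{x'}\le e^{H|x-x'|}\|v\|_x$ for a known $H>0$. Then~\eqref{EQ:slow} holds with $\varrho=s/(9H)$. Theorem~\ref{Thm:main} applies with $p=2$ whenever $\epsilon\le\min\{1/4,s/(18\kappa H)\}$.

\section{Conclusion}
For noise-free designs fixed in advance, we determined the sample complexity of complete abstractions under an unknown contraction metric, in the ranges of Table~\ref{Tab}. The bounds match up to constants for quadratic norms and up to logarithms otherwise. A constant or slowly varying metric need not be identified, and it saves a power of $1/s$ over uniform identification. A metric of unrestricted variation gives no such saving unless it is known. Adaptive experiments, noisy data, and efficient fitting of nonquadratic metrics are not treated here.

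\section{Appendix}

We omit the input from the notation whenever it is fixed.

\medskip
{\bf Proof of Lemma~\ref{Lem:round}.} Let $\mathscr R=\{(x,\hat x)\in X\times\hat X:\V(x,\hat x)\le r\}$. Rounding the second argument changes $\V$ by at most $\kappa\delta=sr/2$. Hence $(x,\Q(x))\in\mathscr R$ for all $x\in X$, and $\mathscr R$ is invariant by~\eqref{EQ:step}. By induction, every lattice point reachable from $\Q(X)$ is related to a point of $X$. Related points are within $2r=\epsilon$. In particular, $\hat X$ is bounded and therefore finite. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{Lem:sep}.} Given $x\in X$, choose $\hat x$ related to $x$ for $f$, and then $x'$ related to $\hat x$ for $g$. The $f$-trajectory from $x$ and the $g$-trajectory from $x'$ stay within $2\epsilon$. In particular $|x-x'|\le2\epsilon$, so the $g$-trajectories from $x$ and $x'$ are within $2\epsilon\kappa'\gamma^k$ at time $k$. \hfill$\blacksquare$

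\medskip
{\bf Proof of Theorem~\ref{Thm:quad}.} The true matrix $P$ solves Step 2. Step 3 is feasible by Kirszbraun's theorem in $(\R^n,\|\cdot\|_{P'})$. The number of samples follows from (W1). It remains to verify the hypotheses of Lemma~\ref{Lem:round}.

\emph{The bisimulation function.} For $t\in[1,2]$ and $d\in\R^n$, define
\[
J_t(d)=\min_{v\in\R^n}\big(\|d-v\|_P^2+t\|v\|_{P'}^2\big)=d^\top\big(P-P(P+tP')^{-1}P\big)d.
\]
The minimizer is $v_t=(P+tP')^{-1}Pd$. The variational formula gives $|d|^2/2\le J_t(d)\le\kappa^2|d|^2$, and $J_t\le2J_{t'}$ for all $t,t'\in[1,2]$. Put $\Delta(t)=\det(P+tP')>0$. By Cramer's rule, $\Delta(t)J_t(d)$ is a polynomial in $t$ of degree at most $n$. Let
\[
J(d)=\frac{\int_1^2\Delta(t)J_t(d)\,dt}{\int_1^2\Delta(t)\,dt},\qquad\V(x,y)=J(x-y)^{1/2}.
\]
Then $J$ is a quadratic form with $|d|^2/2\le J(d)\le\kappa^2|d|^2$, so only~\eqref{EQ:step} needs proof.

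Let $x\in X$ and $d=x-y$ with $J(d)\le r^2$. Put $d^+=f(x)-g(y)$ and $z_t=y+v_t$. Both $|d|^2$ and $|v_t|^2$ are at most $2J(d)\le\epsilon^2$, so $z_t\in\frac32X$. For $z\in D$, split $d^+=(f(x)-f(z))+(f(z)-g(y))$. Completing the square gives
\[
J_t(d^+)\le\gamma^2\big(\|x-z\|_P^2+t\|z-y\|_{P'}^2\big)=\gamma^2\big(J_t(d)+\|z-z_t\|_{P+tP'}^2\big).
\]
Therefore
\begin{equation}\label{EQ:Jt}
J_t(d^+)\le\gamma^2J_t(d)+3\kappa^2\dist(z_t,D)^2\qquad(1\le t\le2).
\end{equation}

\emph{Case $J(d)<r^2/4$.} By (W2), $\dist(z_t,D)\le2\ell$. Averaging~\eqref{EQ:Jt} gives
\[
J(d^+)\le r^2/4+r^2/27\le(3r/4)^2\le(1-s/2)^2r^2.
\]

\emph{Case $J(d)\ge r^2/4$.} Now $|d|\ge r/(2\kappa)$. The identity
\[
z_t-z_{t'}=(t'-t)(P+tP')^{-1}P'(P+t'P')^{-1}Pd
\]
gives $|z_t-z_{t'}|\ge|t-t'|\,|d|/(9\kappa^4)$. Divide $[1,2]$ into $M$ equal intervals. Over each of them, the endpoints of the curve $z_t$ are at least $\sqrt n\,\ell$ apart. By (W3) and~\eqref{EQ:Jt}, each interval contains a point at which the polynomial
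\[
\pi(t)=\Delta(t)\big(J_t(d^+)-\gamma^2J_t(d)-3\kappa^2w^2\big)
\]
is nonpositive. On each such interval $I$, its positive part thus satisfies $\pi_+\le\int_I|\pi'|$. Since $\deg\pi\le n$, inequality~\eqref{EQ:markov} yields
\[
\int_1^2\pi_+\le\frac1M\int_1^2|\pi'|\le\frac12\int_1^2|\pi|.
\]
As $\pi=2\pi_+-|\pi|$, we obtain $\int_1^2\pi\le0$. This means
\[
J(d^+)\le\gamma^2J(d)+3\kappa^2w^2\le(\gamma^2+s/100)r^2\le(1-s/2)^2r^2,
\]
which proves~\eqref{EQ:step}. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{Lem:compare}.} By~\eqref{EQ:dist}, $B(0,2/\kappa)\subseteq K_x+K'_x\subseteq B(0,2)$. So $\V(x,y)$ is a norm of $y-x$ lying between $|y-x|/2$ and $\kappa|y-x|/2$, and only~\eqref{EQ:step} needs proof. Let $x\in X$, $r'=\V(x,y)\le r$ and $x^+=f(x)$. Denote the metric of $g$ by $\|\cdot\|'$.

\emph{Freezing the metrics.} Both maps are $\kappa$-Lipschitz, and they agree at a point within $r/4$ of $x$. Hence both send $B(x,3r)$ into $B(x^+,4\kappa r)$. Since $4\kappa r\le\varrho$, we may combine~\eqref{EQ:slow}, \eqref{EQ:contr} and the mean value inequality. With $\gamma_1=\gamma(1+s/8)^2$, this gives, for all $z,z'\in B(x,3r)$,
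\begin{equation}\label{EQ:frozen}
\|f(z)-f(z')\|_{x^+}\le\gamma_1\|z-z'\|_x,\qquad\|g(z)-g(z')\|'_{x^+}\le\gamma_1\|z-z'\|'_x.
\end{equation}

\emph{A path through the data.} We claim that there is a polygonal path $z_0,z_1,\dots$ from $x$ to $y$ in $B(x,3r)$, with an even number of legs and all interior vertices in $D$, such that
\begin{equation}\label{EQ:budget}
\sum_{i\ \rm odd}\|z_i-z_{i-1}\|_x\le(1+\tfrac s6)r,\qquad\sum_{i\ \rm even}\|z_i-z_{i-1}\|'_x\le(1+\tfrac s6)r.
\end{equation}
Write $y-x=u+u'$ with $u\in r'K_x$ and $u'\in r'K'_x$. If $r'<r/2$, take a single interior vertex $z_1\in D$ within $r/(4\kappa)$ of $x+u\in\frac32X$. Each sum in~\eqref{EQ:budget} is then at most $3r/4$.

Suppose $r'\ge r/2$. Let $\xi$ be a unit outer normal of $r'(K_x+K'_x)$ at its boundary point $y-x$. Then $u$ maximizes $v\mapsto\xi\cdot v$ over $r'K_x$, and $u'$ maximizes it over $r'K'_x$. In particular, $\|u\|_x=\|u'\|'_x=r'$ and $\xi\cdot u,\ \xi\cdot u'\ge r'/\kappa$. So $(\xi,u,u')$ is admissible. Take the path of Definition~\ref{Def:woven}. Its vertices are within $2r+3qw\le3r$ of $x$.

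The functional $\lambda(v)=r'(\xi\cdot v)/(\xi\cdot u)$ satisfies $\lambda\le\|\cdot\|_x$, $\lambda(u)=r'$ and $|\lambda(v)|\le\kappa|\xi\cdot v|$. For odd $i$, it follows that $\|\theta_iu-\zeta_i\|_x\ge\theta_ir'-2\kappa h$. Apply~\eqref{EQ:smooth}, rescaled by $\theta_ir'\ge r/(8\kappa q)$, and use~\eqref{EQ:legs} and~\eqref{EQ:scales}:
\begin{align*}
\|\theta_iu+\zeta_i\|_x&\le\theta_ir'+2\kappa h+2\kappa(3\kappa w)^p(\theta_ir')^{1-p}\\
&\le\theta_ir'+\frac{sr}{24q}+\frac r{4q}\Big(\frac{24\kappa^2qw}r\Big)^p\le\theta_ir'+\frac{sr}{6q}.
\end{align*}
Summing over the at most $q$ odd legs proves the first inequality in~\eqref{EQ:budget}. The same argument with $u'$ and $\|\cdot\|'_x$ proves the second.

\emph{Telescoping.} Since $f=g$ at every interior vertex,
\[
g(y)-f(x)=\sum_{i\ \rm odd}\big(f(z_i)-f(z_{i-1})\big)+\sum_{i\ \rm even}\big(g(z_i)-g(z_{i-1})\big).
\]
By~\eqref{EQ:frozen} and~\eqref{EQ:budget}, this vector lies in $\gamma_1(1+s/6)r\,(K_{x^+}+K'_{x^+})$. Finally, $\gamma_1(1+s/6)\le(1-s)e^{s/2}\le1-s/2$. \hfill$\blacksquare$

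\medskip
{\bf Proof of Lemma~\ref{Lem:random}.} First fix $x\in B(0,R)$ and an admissible triple.

\emph{A family of exact staircases.} For $a\in\{0,\dots,G-1\}^{q-1}$, put $\tau_0=0$ and
\[
\tau_j=2j\ell+ha_j,\qquad t_j=\tau_j-\tau_{j-1}\in[\ell,3\ell]\qquad(1\le j<q).
\]
Define $t_q,t_{q+1}$ by $\sum_{j\ \rm odd}t_j=\xi\cdot u$ and $\sum_{j\ \rm even}t_j=\xi\cdot u'$. Both right-hand sides are at least $2q\ell$, so $t_q,t_{q+1}\ge2q\ell-3\ell(q-1)/2\ge\ell$. The weights $\theta_j=t_j/(\xi\cdot u_j)$ therefore meet the requirements of Definition~\ref{Def:woven}, and $\theta_1\le3/(2q)$.

The corners are $y_j(a)=x+\sum_{i\le j}\theta_iu_i\in B(x,2r)$ for $1\le j\le q$. Their heights $\xi\cdot(y_j(a)-x)$ are $\tau_j$ for $j<q$ and
\begin{equation}\label{EQ:last}
\tau_q=\xi\cdot u+\sum_{j<q}(-1)^j\tau_j.
\end{equation}
Consider the cell
\[
\Omega=\{\zeta:\ |\xi\cdot\zeta|<h/2,\ |\zeta-(\xi\cdot\zeta)\xi|<w/2\}.
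\]
Every set $y_j(a)+\Omega$ lies in $B(0,R')$. If $\tau_j(a)\ne\tau_j(a')$, these heights differ by at least $h$, so $y_j(a)+\Omega$ and $y_j(a')+\Omega$ are disjoint.

\emph{One batch succeeds with probability at least $1/4$.} A batch consists of $q$ independent groups of $N_0$ samples. Choose the least $N_0$ for which $\mu=N_0\vol\Omega/\vol B(0,R')$ satisfies $\mu G\ge q$. Since $G\vol\Omega\ge c\ell w^{n-1}$, the size of a batch is
\begin{equation}\label{EQ:batch}
qN_0\le C(R/r)^ns^{-(n-1)/p}q^{n+2}.
\end{equation}
Let $Y_j(a)$ count the samples of group $j$ in $y_j(a)+\Omega$, and let $Z$ be the average over $a$ of $\prod_{j=1}^qY_j(a)$. Then $\EE Z=\mu^q$ and
\[
\EE[Y_j(a)Y_j(a')]\le\mu^2+\mu\,\mathbf 1\{\tau_j(a)=\tau_j(a')\}.
\]
For independent uniform $a,a'$, expanding the product gives
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\sum_{S\subseteq\{1,\dots,q\}}\mu^{-\#S}\,\PP\{\tau_j(a)=\tau_j(a')\text{ for all }j\in S\}.
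\]
For a proper subset $S$, the probability is at most $G^{-\#S}$. This is immediate if $q\notin S$. If $q\in S$, pick $i<q$ outside $S$ and condition on all variables except $a_i$. By~\eqref{EQ:last}, at most one value of $a_i$ gives $\tau_q(a)=\tau_q(a')$, which supplies the remaining factor $1/G$. For the full set, the probability is $G^{1-q}$. Since $\mu G\ge q\ge2$ and $2^q\ge G$,
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\Big(1+\frac1{\mu G}\Big)^q+\frac G{(\mu G)^q}\le e+1<4.
\]
The Cauchy--Schwarz inequality gives $\PP\{Z>0\}\ge1/4$. When $Z>0$, some staircase has a sample $z_j$ in each cell $y_j(a)+\Omega$. Its errors satisfy $|\zeta_i|\le2w$ and $|\xi\cdot\zeta_i|\le h$.

\emph{All parameters at once.} Keep these samples and weights. Change each of $x,u,u'$ by at most $h/8$, and $\xi$ by at most $h/(8w)$. Each $\zeta_i$ then changes by at most $h/2$, so~\eqref{EQ:legs} holds for the new parameters. Also
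\[
|z_1-x|\le\frac{3r}{2q}+3w\le\frac r{4\kappa},
\]
which is the distance condition in Definition~\ref{Def:woven}.

It therefore suffices to succeed on a net of the tuples $(x,\xi,u,u')$ with these tolerances. There is such a net with at most $(CR/h)^{4n}$ elements, and $R/h\le CR/(rs^2)$. With $T$ independent batches, the probability of failing for some element is at most $(CR/h)^{4n}(3/4)^T$. This is at most $\beta$ for $T=\lceil C\ln(R/(rs\beta))\rceil$. Multiplying by~\eqref{EQ:batch} proves the lemma. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:main}.} Suppose that $D\subset2X$ is woven at every point of $\frac32X$. Given the data of $f$ on $D\times U$, choose any $g\in\F_{p,\varrho}$ with the same data; one exists because $f$ is such a system. By Lemmas~\ref{Lem:compare} and~\ref{Lem:round}, $\hat\Upsilon[g]$ is an $\epsilon$-complete abstraction of $f$.

The statement on random samples now follows from Lemma~\ref{Lem:random} with $R=3/2$ and $R'=2$. For the bound on $\NN$, apply that lemma with $R=r$, $R'=4r$ and $\beta=1/2$. It gives a set of at most $Cs^{-(n-1)/p}\Lambda^{n+3}$ points of $B(0,4r)$ that is woven throughout $B(0,r)$. Translate this set to each point of an $r$-net of $\frac32X$ with at most $Cr^{-n}$ elements. The union is woven throughout $\frac32X$, and it lies in $2X$ because $r\le1/8$. \hfill$\blacksquare$

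\medskip
{\bf Proof of Theorem~\ref{Thm:low}.} We have $|v|\le\|v\|_{\ell^p}\le\sqrt n|v|$. Summing the scalar inequality $|a+b|^p+|a-b|^p\le2(|a|^p+|b|^p)$ shows that, if $\|v\|_{\ell^p}=1$, then
\[
\|v+\zeta\|_{\ell^p}+\|v-\zeta\|_{\ell^p}\le2(1+\|\zeta\|_{\ell^p}^p)^{1/p}\le2+2\|\zeta\|_{\ell^p}^p.
\]
This proves the inclusions.

Take a sufficient design, an input $\nu$ and a point $o\in\frac12X$. Put $a=2\epsilon$ and $o_\pm=o\pm ae_1\in X$. Define
\begin{gather*}
\phi_+(z)=a-\gamma\|z-o_+\|_{\ell^p},\qquad\phi_-(z)=\min\{\phi_+(z),-a+\gamma\|z-o_-\|_{\ell^p}\},\\
f_\pm(z,\nu)=o+\max\{\phi_\pm(z),-a\}\,e_1,
\end{gather*}
and let $f_\pm=0$ for the other inputs. Both systems take values in $X$ and belong to $\F_{\ell^p}$. Under the input $\nu$, their trajectories converge to the fixed points $o_\pm$, which are $4\epsilon$ apart. By Lemma~\ref{Lem:sep} they have no common $\epsilon$-complete abstraction, so they differ at some $z\in D_\nu$. At this point,
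\[
\|z-o_+\|_{\ell^p}+\|z-o_-\|_{\ell^p}<2a/\gamma.
\]
Write $z-o=(t,y)\in\R\times\R^{n-1}$. The left-hand side is at least $2|t|$. By the triangle inequality for $(a-t,y)$ and $(a+t,y)$, it is also at least $2\|(a,y)\|_{\ell^p}$. Hence
\[
|t|<2a,\qquad\|y\|_{\ell^p}^p<a^p(\gamma^{-p}-1)\le6sa^p.
\]
One sample can therefore serve only a set of centers $o$ of volume at most $C\epsilon^ns^{(n-1)/p}$. These sets must cover $\frac12X$, so $\#D_\nu\ge c\epsilon^{-n}s^{-(n-1)/p}$. Summing over $\nu$ completes the proof. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:rough}(a).} For the upper bound, sample all lattice points in $2X$ and use $\hat\Upsilon[f]$. By~\eqref{EQ:inc}, a rounding error made $j$ steps earlier contributes at most $\kappa\gamma^j\delta$. The trajectories from $x\in X$ and $\Q(x)$ thus stay within $\kappa\delta/s\le\epsilon$, and only sampled points are visited. The pairs reached along such trajectories form the required relation. The middle inequality follows from $\F_{2,0}\subseteq\F_{\rm inc}$.

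For the lower bound, let now $q=\lfloor n\log_2(1/s)\rfloor+1$. We may assume that $q\ge4$ and $32q^2s\le1$. Otherwise $s$ is bounded below in terms of $n$, and Theorem~\ref{Thm:low} with $p=2$ gives the bound. We first prove a statement at unit scale.

\smallskip
\emph{Claim. Let $E\subset\R^n$ be finite, with at most $\frac12(150qs)^{-n}$ points in $X$. There are maps $f,g:\R^n\to X$ that agree on $E$, each satisfying~\eqref{EQ:contr} in a smooth Riemannian metric with $|v|\le\|v\|_x\le2|v|$, whose orbits from a common point of $X$ are at some time at least $1/(4000q^3)$ apart.}

\smallskip
We will make orbits circulate through $q$ zones, and insert a small drift at a step where the orbit is far from the data. We use repeatedly that a smooth map of $\R^n$ whose Jacobian is everywhere within $1/10$ of $I$ is a diffeomorphism.

\emph{Step 1: zones.} Let $O$ be the rotation by $2\pi/q$ in the first two coordinates. Put $\alpha=\gamma^2$, $A=\alpha O$, $o_j=O^je_1/2$, $b=1/(8q)$ and $Z_j=A^jB(o_0,b)$. The points $o_0,\dots,o_{q-1}$ are at least $\sin(\pi/q)\ge2/q$ apart. For $0\le j\le q$,
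\[
Z_j\subseteq B(o_j,b+qs)\subseteq B(o_j,1/(4q)).
\]
So $Z_0,\dots,Z_{q-1}$ are pairwise disjoint, and so are $Z_1,\dots,Z_q$. Fix a smooth $\chi:\R^n\to[0,1]$, compactly supported in the open unit ball, equal to $1$ on $B(0,1/2)$, and with $|\nabla\chi|\le3$.

\emph{Step 2: every circuit misses the data at least once.} Draw $\vartheta_0,\dots,\vartheta_{q-1}$ independently and uniformly from $B(0,1/(30q))$, and put
\[
\Theta(x)=x+\sum_{j=0}^{q-1}\chi(q(x-o_j))\,\vartheta_j.
\]
Its Jacobian is within $1/10$ of $I$, and it translates $Z_j$ by $\vartheta_j$. For fixed $x\in Z_0$, the $q$ events $\dist(A^jx+\vartheta_j,E)\le5s$ are independent. Each has probability at most $\#(E\cap X)(150qs)^n\le1/2$.

The ball $Z_0$ has an $s$-net with at most $(3b/s)^n\le s^{-n}<2^q$ points. By a union bound, we can fix the $\vartheta_j$ so that at least one of the $q$ events fails at each net point. Every $x\in Z_0$ then has an index $j<q$ with $\dist(\Theta(A^jx),E)>4s$. With $E'=\Theta^{-1}(E)$, it follows that
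\begin{equation}\label{EQ:miss}
\max_{0\le j<q}\dist(A^jx,E')>3s\qquad\text{for all }x\in Z_0.
\end{equation}

\emph{Step 3: inserting the drift.} Choose a smooth $\omega:\R^n\to[0,1]$ with $|\nabla\omega|\le1/s$, equal to $1$ within distance $s$ of $E'$ and to $0$ at distance at least $3s$. It is obtained by mollifying a piecewise linear function of $\dist(\cdot,E')$. With $\eta=s/(24q)$, define for $0\le j\le q$
\[
\Psi_j(x)=x+\eta\Big(1-\prod_{i=0}^{j-1}\omega(A^ix)\Big)\chi\Big(\frac{x-o_0}b\Big)e_1.
\]
The Jacobian of $\Psi_j$ is within $\eta(q/s+24q)\le1/10$ of $I$. Each $\Psi_j$ is the identity outside $Z_0$ and hence maps $Z_0$ onto itself. The map $\Psi_0$ is the identity. By~\eqref{EQ:miss}, $\Psi_q(x)=x+\eta\chi((x-o_0)/b)e_1$, which is $(1+s)$-Lipschitz.

Put $H_j=A^j\circ\Psi_j\circ A^{-j}$. This map is the identity outside $Z_j$, and it obeys the same derivative bounds as $\Psi_j$ because $A$ is a similarity. Define
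\[
H=H_1\circ\cdots\circ H_{q-1},\qquad F=H\circ(H_q\circ A)\circ H^{-1}.
\]
Since the zones are disjoint, the Jacobian of $H$ is within $1/10$ of $I$. The middle map $H_q\circ A$ has Lipschitz constant at most $\alpha(1+s)\le\gamma$. Disjointness also gives
\[
F=A^{j+1}\circ\Psi_{j+1}\circ\Psi_j^{-1}\circ A^{-j}\quad\text{on }Z_j\quad(0\le j<q),
\]
and $F=A$ elsewhere.

We check that $F=A$ on $E'$. If $z\in E'\cap Z_j$ with $j<q$, write $z=A^j\Psi_j(x)$. Then $|A^jx-z|\le\eta\le s$, so $\omega(A^jx)=1$. Hence $\Psi_{j+1}(x)=\Psi_j(x)$ and $F(z)=Az$.

\emph{Step 4: the drift accumulates.} On $Z_0$ we have $F^q=\alpha^q\Psi_q$. On $B(o_0,b/2)$ this is the map $x\mapsto\alpha^q(x+\eta e_1)$, which moves points by at most $2qs$. Let $T=\lfloor1/(32q^2s)\rfloor\ge1/(64q^2s)$. The first $T$ iterates of $o_0$ under $F^q$ stay in $B(o_0,b/2)$, and $\alpha^{qT}\ge1-2qTs\ge1/2$. Therefore
\[
|F^{qT}(o_0)-A^{qT}o_0|=\eta\sum_{i=1}^T\alpha^{qi}\ge\frac{\eta T}2\ge\frac1{3072q^3}.
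\]
Let $\Pi$ be the Euclidean projection onto $X$, and set
\[
f=\Pi\circ\Theta\circ F\circ\Theta^{-1},\qquad g=\Pi\circ\Theta\circ A\circ\Theta^{-1}.
\]
These maps agree on $E$. The projection is inactive along their orbits from $\Theta(o_0)$, which thus separate by at least $0.9/(3072q^3)\ge1/(4000q^3)$.

The diffeomorphisms $\Theta\circ H$ and $\Theta$ are the identity outside $\frac34X$, so they commute with $\Pi$. Hence each of $f,g$ has the form $\Phi\circ S\circ\Phi^{-1}$, where $S$ is $\gamma$-Lipschitz in the Euclidean norm and the singular values of $D\Phi$ lie in $[0.81,1.21]$. It therefore satisfies~\eqref{EQ:contr} in the smooth metric $\|v\|_x=1.21\,|D(\Phi^{-1})(x)v|$, which lies between $|v|$ and $2|v|$. The claim is proved.

\emph{Step 5: rescaling.} Put $\lambda=25000q^3\epsilon$. The hypothesis on $\epsilon$ gives $\lambda\le1/2$, so $X$ contains at least $c\lambda^{-n}$ disjoint balls of radius $\lambda$. Take a sufficient design and an input $\nu$, and suppose that one of these balls contains at most $\frac12(150qs)^{-n}$ points of $D_\nu$.

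Apply the claim, rescaled to that ball, for the input $\nu$, and use the zero map for the other inputs. We obtain two systems of the stated kind with the same data, whose trajectories from a common state separate by more than $6\epsilon$. This contradicts Lemma~\ref{Lem:sep} with $\kappa'=2$. Hence
\[
\#D_\nu\ge c\lambda^{-n}(qs)^{-n}\ge c(s\epsilon)^{-n}\Lambda^{-4n},
\]
and summing over $\nu$ proves the lower bound. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:rough}(b).} Let $\V$ be the length distance of the given metric. Then $|x-y|\le\V(x,y)\le\kappa|x-y|$, shortest paths exist, and integrating~\eqref{EQ:contr} along paths shows that every system of $\F$ is $\gamma$-Lipschitz for $\V$. Sample on $D=D(\ell,s\ell)$ with $\ell=r/(8\kappa\sqrt n)$, and let $g\in\F$ have the same data as $f$. For every $z\in D$,
\[
\V(f(x),g(y))\le\gamma\big(\V(x,z)+\V(z,y)\big).
\]
Let $x\in X$. If $r/2\le\V(x,y)\le r$, a shortest path from $x$ to $y$ lies in $2X$ and, by (W3), passes within $s\ell$ of some $z\in D$. The right-hand side is then at most $\gamma(r+2\kappa s\ell)\le(1-s/2)r$. If $\V(x,y)<r/2$, use (W2) to choose $z$ within $\ell$ of $x$. The right-hand side is then at most $r/2+2\kappa\ell\le3r/4\le(1-s/2)r$. Lemma~\ref{Lem:round} and (W1) complete the proof. \hfill$\blacksquare$

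\end{document}
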